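# Counting Dynamically Dependent Factors Under Strong Mixing: A White Noise That Imitates a Factor, and the Resulting Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Tsay determine the number of factors of strength $p^{1-\delta_1}$ in a strongly mixing $p$-dimensional series whose noise is white and has diverging eigenvalues. Their consistency theorem needs $p=o(n)$. This article studies how large $p\asymp n^\xi$ can be. We consider stationary series that satisfy uniform versions of their mixing, moment and loading conditions, with boundedly many factors and noise spikes and with nondegenerate factor dynamics. The mixing condition corresponds to a decay rate $k^{-a}$ with $a>1$.

We construct a white noise in this class whose sample is asymptotically indistinguishable from that of a Gaussian one-factor model whenever $p^{\delta_1}\gg n^{1+a/2}$. The example is extremal in the following sense. An estimator that asymptotically never overcounts on the class, and is consistent on its uniformly $\beta$-mixing members, exists if $2\xi\delta_1<1+\min(\xi,1+a)$ and does not exist if the inequality is reversed. When only uniformly $\beta$-mixing series are admitted, the boundary is $2\xi\delta_1=1+\xi$. The two mixing conditions therefore give polynomially different boundaries once $\xi>1+a$. Both boundaries are attained in polynomial time, even with pervasive noise spikes. Our estimator is consistent on the entire strongly mixing class if $2\xi\delta_1<1+\min(\xi,1/2+a)$, which is sharp for $\xi\le 1/2+a$.

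## 1 Introduction

Weak factors are often sought by collecting more series. If the average signal per series is $p^{-\delta_1}$ and the noise is independent Gaussian, a factor can be detected from $n$ observations once $p^{-\delta_1}$ is large relative to $(np)^{-1/2}$. For $\delta_1\le1/2$, this places no limit on $p$. Time series models replace independence by a mixing condition, and one expects fast mixing to lead to the same conclusion. We show that for strong mixing it does not.

We use the model of Gao and Tsay (2022), hereafter GT, in which the factors carry all the serial dependence and the white noise may have a few diverging eigenvalues. There are three related lines of work on the number of factors.

The first uses eigenvalue ratios of autocovariance matrices. Lam and Yao (2012) assume $\psi$-mixing and $p^{\delta_1}=o(n^{1/2})$, and Qiao et al. (2025) develop a weighted refinement. GT show numerically that the Lam–Yao ratio can count noise spikes as factors.

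The second uses random matrix theory or likelihood ratios. Li, Wang and Yao (2017) find a phase transition for autocovariance singular values when $p\asymp n$. Onatski, Moreira and Hallin (2013) and Cai and Ma (2013) study the Gaussian detection scale $\sqrt{p/n}$. These results take the noise to be independent over time.

The third is the white noise testing procedure of GT, also used in Gao and Tsay (2024). It accommodates noise spikes, and GT relax $\psi$-mixing to strong mixing. Their Theorem 5 and Remark 6 give consistency for $p\asymp n^\xi$ with $\xi<1$.

This article makes three contributions. First, we show that the relaxation to strong mixing has a cost: a white noise satisfying the mixing and tail conditions of GT can reproduce a factor far above the Gaussian detection scale. Second, we determine that cost. For procedures that do not overcount under strong mixing, the weakest factor that can be counted in Gaussian or $\beta$-mixing data has, up to an arbitrarily small power of $n$,

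$$p^{-\delta_1}\approx(n\,p_{\rm eff})^{-1/2},\qquad p_{\rm eff}=\min(p,\ n^{1+a}),$$

where $n^{-a}$ is the order of the mixing coefficient allowed at lag $n$. Series beyond the first $n^{1+a}$ do not lower this boundary. Third, under Assumptions 1–4 below, we count factors consistently for all strengths of the factors and noise spikes when $\xi\le1$, and down to the optimal exponent when $1<\xi\le a+1/2$.

Several ingredients are borrowed. Strong mixing is known to lack the coupling property of $\beta$-mixing in infinite dimensions (Dehling, 1983; see also Bradley, 2005), although we know of no earlier detection boundary that separates the two. Correcting a moment by an unobserved rare event goes back to Bahadur and Savage (1956), and our one-sided requirement follows Donoho (1988). The estimator combines cross-data matrices (Yata and Aoshima, 2010), ridge canonical correlations (Vinod, 1976), and power iteration on fresh blocks (Mitliagkas, Caramanis and Jain, 2013).

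Section 2 presents the model, the example and the estimator. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. Proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j$ for the $j$-th largest singular value, $\mathcal M(\cdot)$ for a column space, and TV for total variation distance.

## 2 The Model and Methodology

### 2.1 Setting

We observe $y_1,\dots,y_n\in R^p$ from

$$y_t=L_1f_t+L_2\varepsilon_t, \tag{2.1}$$

where $[L_1,L_2]$ is nonsingular, $f_t\in R^r$ and $\varepsilon_t\in R^{p-r}$. The process $z_t=(f_t',\varepsilon_t')'$ is strictly stationary with mean zero and covariance $I_p$, and $\mathrm{Cov}(\varepsilon_t,z_{t-k})=0$ for $k\ge1$. The noise need not be independent over time, and the factors may depend on past noise. With $\Sigma(k)=\mathrm{Cov}(y_t,y_{t-k})$ and $\Sigma=\Sigma(0)$,

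$$\Sigma(k)=L_1\mathrm{Cov}(f_t,y_{t-k}),\qquad k\ge1. \tag{2.2}$$

We use three measures of dependence between $\{y_t:t\le0\}$ and $\{y_t:t\ge k\}$.

- $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over past events $A$ and future events $B$.
- $\rho(k)$ is the maximal correlation. It satisfies $4\alpha(k)\le\rho(k)$.
- $\beta(k)$ is the TV distance between the joint law and the product of the marginals.

### 2.2 A White Noise That Imitates a Factor

Fix $\tau\in(0,1/4]$ and $N\ge1$, and let $\pi\in[0,1/2]$ solve $\pi(1-\pi)=\tau(1-1/N)$. Take the following mutually independent processes.

- $w_t$ and $\tilde w_t$ are i.i.d. $N(0,I_p)$, and $b_t$ is i.i.d. Bernoulli$(\pi)$.
- $g_t$ is a scalar Gaussian MA(1) process with mean 0, variance 1 and lag-one autocorrelation $1/2$.
- $u_t$ is a stationary Markov chain. At each step it is redrawn from $N(0,I_p)$ with probability $1/N$, and otherwise it stays unchanged.

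Put $v_t=(1-b_t)\tilde w_t-b_t\tilde w_{t-1}$ and

$$x_t=\sqrt\tau\,g_tu_t+(w_t+v_t)/\sqrt2. \tag{2.3}$$

Over a period much shorter than $N$ and $1/\tau$, this series behaves like the one-factor model

$$y_t=\sqrt\tau\,g_tu+w_t \tag{2.4}$$

with a fixed vector $u$. The rare events $b_t=1$ cancel its population autocovariance.

The series also mixes quickly, although $u_t$ is persistent. The past estimates each coordinate of $u_0$ with squared correlation only about $N\tau$. It also cannot distinguish $u_0$ from $-u_0$, which reduces the maximal correlation between past and future to about $(N\tau)^2$. This bound does not depend on $p$. In contrast, the evidence for a factor accumulates over all $p$ coordinates.

### 2.3 Determination of the Number of Common Factors

The procedure takes as inputs a number of lags $k_0$, a bound $d$ on the total number of factors and noise spikes, a constant $c\in(0,1/2]$, and a mixing allowance $\alpha_n\ge0$. Set

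$$\omega=n^{c/4},\qquad \theta=p/n+n^c,\qquad \nu=1+\alpha_np/\sqrt n,\qquad \eta^2=1/\theta+\alpha_n,$$

and let $J=1+\lceil4(d+1)/c\rceil$, $q=Jd$ and $m=\lfloor n/(4J+2)\rfloor$. For $j=1,\dots,2J+1$, block $j$ consists of the times $(2j-2)m+1,\dots,(2j-1)m$, so that adjacent blocks are separated by a gap of length $m$. Let $Y_j$ be the $p\times m$ data matrix of block $j$.

**Step 1.** Define

$$Z_j=Y_j(Y_j'Y_j+m\theta I_m)^{-1/2},\qquad C_j=Z_{j+1}'Z_j,\qquad \Phi=C_{J-1}\cdots C_1.$$

Let $R$ contain the $q$ leading left singular vectors of $\Phi$, and put $U_-=Z_JR$. Compute $U_+$ in the same way from blocks $J+2,\dots,2J+1$.

**Step 2.** On the middle block $J+1$, compute $\hat\Sigma(k)=m^{-1}\sum y_ty_{t-k}'$, summing over $t$ with both $t$ and $t-k$ in the block. For $\zeta>0$, let the diagonal matrix $D_\pm$ contain the eigenvalues of $U_\pm'\hat\Sigma(0)U_\pm$ that are at least $\zeta$, and let $\Gamma_\pm$ contain their eigenvectors. Put

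$$T_\pm(\zeta)=U_\pm\Gamma_\pm D_\pm^{-1/2},\qquad \hat B(\zeta)=[\hat\Sigma(1)T_-(\zeta),\dots,\hat\Sigma(k_0)T_-(\zeta)].$$

**Step 3.** Let $\hat\zeta$ be the smallest $\zeta\in\{1,2,4,\dots\}$ such that

$$\zeta\ge\omega\min\big\{\nu,\ \eta^2\big(\theta+\|\hat B(\zeta)\|_F^2\big)\big\}. \tag{2.5}$$

The estimate $\hat r$ is the number of singular values of $\hat C=T_+(\hat\zeta)'\hat B(\hat\zeta)$ that exceed $1/\log n$. Empty matrices count as zero.

Step 1 reduces the dimension without requiring consistent estimates of the loadings. Step 2 standardizes the retained series, so that a noise spike gains nothing from its size. Step 3 discards series weak enough to have been produced by a process such as (2.3).

## 3 Theoretical Properties

Throughout, $n$ and $p$ tend to infinity. Fix $\gamma>2$, $\delta_1,\delta_2\in[0,1)$, positive integers $d$ and $k_0$, and a constant $C_0$ that is sufficiently large in terms of $\gamma$. Write

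$$a=\gamma/(\gamma-2),\qquad \lambda=p^{1-\delta_1}.$$

**Assumption 1.** $\sum_{k\ge1}\alpha(k)^{1-2/\gamma}\le C_0$.

**Assumption 2.** $E|h'z_t|^{2\gamma}\le C_0$ for every unit vector $h$.

**Assumption 3.** There is an integer $K\ge0$ with $r+K\le d$ such that:

(i) the $K$ largest squared singular values of $L_2$ are within a factor $C_0$ of $p^{1-\delta_2}$, and the others are within a factor $C_0$ of 1;

(ii) $\|L_1\|^2\le C_0\lambda$ and $\sigma_r^2\{(I-A_{21}A_{21}')L_1\}\ge\lambda/C_0$, where $A_{21}$ contains the $K$ leading left singular vectors of $L_2$.

**Assumption 4.** $\sum_{k=1}^{k_0}\Sigma_f(k)\Sigma_f(k)'\succeq I_r/C_0$, where $\Sigma_f(k)=\mathrm{Cov}(f_t,f_{t-k})$.

Conditions on the factors are void when $r=0$. Assumptions 1–3 correspond to Assumptions 1, 2 and 4–6 of GT, with constants uniform in $p$. Assumption 4 quantifies their requirement that the factors be dynamically dependent.

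We consider three nested classes $\mathcal G\subset\mathcal P_\beta\subset\mathcal P_\alpha$.

- $\mathcal P_\alpha$ contains all models (2.1) that satisfy Assumptions 1–4.
- $\mathcal P_\beta$ contains those that also satisfy $\beta(k)\le\bar\beta(k)$. Here $\bar\beta$ is a fixed sequence with $\bar\beta(1)=1$ that tends to zero, however slowly.
- $\mathcal G$ contains the Gaussian, 1-dependent members whose noise is i.i.d. and independent of the factors.

An estimator is *valid* on a class if $\sup P(\hat r>r)\to0$ over the class, and *consistent* on it if $\sup P(\hat r\ne r)\to0$. Validity is the analogue of size control for a white noise test.

### 3.1 Lower Bounds

Let $G_\tau$ denote the law of $n$ observations from (2.4) when $u\sim N(0,I_p)$ is drawn once.

**Theorem 1.** *For all $p$, $n$, $\tau\in(0,1/4]$ and $N\ge1$, the process (2.3) has the following properties.*

*(i) It is a strictly stationary white noise with covariance $(1+\tau)I_p$. For every unit vector $h$, $h'x_t$ is distributed as $X_0+\sqrt\tau X_1X_2$, where the $X_i$ are independent standard normal variables.*

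*(ii) $\rho(k)\le24(N\tau)^2(1-1/N)^k$ for all $k\ge2$.*

*(iii) The TV distance between the law of $(x_1,\dots,x_n)$ and $G_\tau$ is at most $n/N+2n\tau$.*

**Theorem 2.** *Fix $r_0,K\ge0$ with $r_0+1+K\le d$, and suppose that*

$$\lambda=o\big(\sqrt{p/n}+p\,n^{-1-a/2}\big).$$

*Then there are a model $P_0\in\mathcal P_\alpha$ with $r_0$ factors and a mixture of models in $\mathcal G$ with $r_0+1$ factors, all with $K$ noise spikes, whose sample laws are at TV distance $o(1)$. Hence every estimator satisfies*

$$P_0(\hat r>r_0)+\sup_{P\in\mathcal G:\ r=r_0+1}P(\hat r\le r_0)\ge1-o(1).$$

*If $\lambda=o(\sqrt{p/n})$, then $P_0$ can be taken in $\mathcal G$.*

**Remark 1.** (i) The term $\sqrt{p/n}$ is the classical Gaussian scale, and we prove that part by the standard argument. The new term is $pn^{-1-a/2}$.

(ii) The lower bound persists if the sub-exponential Assumption 7 of GT is added, or if $\alpha(k)$ is replaced by $\rho(k)$ in Assumption 1.

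(iii) For any $b>0$, the choice $N=\tau^{-2/(2+b)}$ gives $\rho(k)\le C_bk^{-b}$. Under such slower rates, white noise can imitate factors above the Gaussian scale as soon as $p\gg n^{1+b}$.

### 3.2 Upper Bounds

Let $\hat r_\alpha$ be the estimator of Section 2.3 with $\alpha_n=n^{-a}$, and let $\hat r_\beta$ be the one with $\alpha_n=0$. Neither uses $\delta_1$, $\delta_2$, $K$ or $C_0$.

**Theorem 3.** *The estimator $\hat r_\alpha$ is valid on $\mathcal P_\alpha$, and $\hat r_\beta$ is valid on $\mathcal P_\beta$. No relation among $p$, $n$, $\delta_1$ and $\delta_2$ is needed.*

**Theorem 4.** *The following hold for every $\delta_2\in[0,1)$.*

*(i) $\hat r_\alpha$ is consistent on $\mathcal P_\beta$ if $\lambda\ge n^c(1+\sqrt{p/n}+pn^{-1-a/2})$.*

*(ii) $\hat r_\alpha$ is consistent on $\mathcal P_\alpha$ if $\lambda\ge n^c(1+\sqrt{p/n}+pn^{-3/4-a/2})$.*

*(iii) $\hat r_\beta$ is consistent on $\mathcal P_\beta$ if $\lambda\ge n^c(1+\sqrt{p/n})$.*

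Taking $c$ small and comparing exponents in Theorems 2–4 gives the boundaries.

**Corollary 1.** *Let $p\asymp n^\xi$ with $\xi>0$, and put $\delta(b)=\{1+\min(\xi,b)\}/(2\xi)$.*

*(i) An estimator that is valid on $\mathcal P_\alpha$ and consistent on $\mathcal P_\beta$ exists if $\delta_1<\delta(a+1)$. None exists if $\delta_1>\delta(a+1)$, even when consistency is required only on $\mathcal G$.*

*(ii) An estimator consistent on $\mathcal P_\alpha$ exists if $\delta_1<\delta(a+1/2)$, and none exists if $\delta_1>\delta(a+1)$. The two values coincide for $\xi\le a+1/2$.*

*(iii) An estimator consistent on $\mathcal P_\beta$ exists if $\delta_1<\delta(\infty)$, and none exists if $\delta_1>\delta(\infty)$.*

**Remark 2.** (i) The strength $\delta_2$ of the noise spikes appears in none of the boundaries.

(ii) Suppose $\delta(a+1)<\delta_1<\delta(\infty)$. Then estimators consistent on $\mathcal G$ exist. By Theorem 2 with $r_0=K=0$, every one of them reports a factor, with probability tending to one, for a white noise in $\mathcal P_\alpha$ whose covariance is a multiple of the identity.

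## 4 Numerical Illustration

Take $\gamma=4$, so that $a=2$. Table 1 evaluates Corollary 1.

**Table 1.** Each task is feasible for $\delta_1$ below the entry. The first two rows are exact boundaries. The third is sufficient, and is exact in the first two columns.

| Task | $p\le n$ | $p=n^2$ | $p=n^3$ | $p=n^4$ | $p=n^8$ |
|---|---|---|---|---|---|
| Consistent on $\mathcal P_\beta$ | 1 | 3/4 | 2/3 | 5/8 | 9/16 |
| Consistent on $\mathcal P_\beta$ and valid on $\mathcal P_\alpha$ | 1 | 3/4 | 2/3 | 1/2 | 1/4 |
| Consistent on $\mathcal P_\alpha$ | 1 | 3/4 | 7/12 | 7/16 | 7/32 |

As $\xi$ grows, the first row tends to $1/2$ and the other two tend to zero.

## 5 Discussion and Concluding Remarks

The restriction $p=o(n)$ is not intrinsic to counting dynamically dependent factors, and diverging noise eigenvalues do not affect the attainable exponents. Strong mixing does impose a limit. For every $\delta_1>0$ and every $\gamma$, consistent counting on $\mathcal P_\alpha$ is impossible once $p\gg n^{(2+a)/(2\delta_1)}$. For $\delta_1\le1/2$, adding uniform $\beta$-mixing at an arbitrarily slow rate removes this limit.

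Three limitations remain. The upper bounds lose a factor $n^c$. The estimator uses many blocks and is designed to establish the boundary, and we have not studied it in finite samples. Finally, for consistency on all of $\mathcal P_\alpha$ with $\xi>a+1/2$, our necessary and sufficient factor strengths differ by up to $n^{1/4}$. We have not determined the exact exponent for that problem.

## Appendix: Proofs

### A.1 Proof of Theorem 1

(i) Stationarity is clear. Since $v_t\sim N(0,I_p)$, the marginal law and the covariance are as stated. At lag one,

$$Ex_tx_{t-1}'=\tfrac\tau2(1-1/N)I_p-\tfrac12\pi(1-\pi)I_p=0.$$

At larger lags, both contributions vanish because $g_t$ and $v_t$ are centered and 1-dependent.

(ii) Let $F$ and $G$ be centered, unit-variance functions of $\{x_t:t\le0\}$ and $\{x_t:t\ge k\}$, respectively. Put $\phi(u)=E(F\mid u_0=u)$ and $\psi(u)=E(G\mid u_k=u)$. For $k\ge2$, the families $(w_t,v_t,g_t)_{t\le0}$, $(w_t,v_t,g_t)_{t\ge k}$ and $(u_t)$ are independent. The Markov property gives

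$$E(FG)=E\{\phi(u_0)\psi(u_k)\}=(1-1/N)^kE\{\phi(u_0)\psi(u_0)\}, \tag{A.1}$$

because $u_k$ is independent of $u_0$ after a redraw.

We bound $\phi$ in the $L^2$ norm of the standard Gaussian measure. Changing the signs of all $g_t$ and all $u_t$ preserves their law and leaves $(x_t)$ unchanged. Thus $\phi$ is even. It is also centered, so its Hermite expansion contains only degrees two and higher.

Let $\mathcal C$ be generated by the redraw times and the $g_t$ up to time 0. It is independent of $u_0$. Let $\mathcal I$ be the set of times from the last redraw through time 0, and put $s=2\tau\sum_{t\in\mathcal I}g_t^2$.

Given $\mathcal C$, the past depends on $u_0$ only through the Gaussian observations $\sqrt\tau g_tu_0+w_t/\sqrt2$, $t\in\mathcal I$. Their sum with weights $g_t$ is sufficient for $u_0$. Let $X$ be this sum, standardized. Given $\mathcal C$, the vectors $X$ and $u_0$ are jointly Gaussian with identity covariances and cross-covariance $\varrho I_p$, where $\varrho^2=s/(1+s)\le s$.

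Write $F_{\mathcal C}(X)=E(F\mid\mathcal C,X)$. By sufficiency and Mehler's formula, $E(F\mid\mathcal C,u_0=\cdot)$ is obtained from $F_{\mathcal C}$ by multiplying its Hermite component of degree $j$ by $\varrho^j$. Averaging over $\mathcal C$ gives $\phi$. Projecting onto degrees two and higher, we obtain

$$\|\phi\|_{L^2}\le E\big(\varrho^2\|F_{\mathcal C}\|_{L^2}\big)\le(Es^2)^{1/2}.$$

The size $|\mathcal I|$ is geometric with mean $N$ and is independent of $(g_t)$. Hence

$$Es^2\le4\tau^2\cdot3E|\mathcal I|^2\le24N^2\tau^2.$$

The same argument applies to $\psi$, using the run that starts at time $k$. Now (A.1) and the Cauchy–Schwarz inequality give (ii).

(iii) Consider the event that there is no redraw at times $2,\dots,n$ and that $b_1=\dots=b_n=0$. Given this event, the sample has law $G_\tau$. Since $\pi\le2\tau$, its complement has probability at most $n/N+2n\tau$. ∎

### A.2 Proof of Theorem 2

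Put $\tau=\lambda/p$ and $p_0=p-r_0-K$. In every model below, the first $r_0$ coordinates are copies of $\sqrt\lambda\,g_t$, and the next $K$ are i.i.d. $N(0,p^{1-\delta_2})$. These coordinates are independent of one another and of the rest. They affect neither TV distances nor $\rho(k)$ for $k\ge2$. It remains to specify the last $p_0$ coordinates.

*The alternatives.* Use (2.4) in dimension $p_0$, with $u$ standard Gaussian conditioned on $p/2\le\|u\|^2\le2p$. This mixture is within $o(1)$ of $G_\tau$.

For fixed $u$, put $\ell=\tau\|u\|^2\in[\lambda/2,2\lambda]$. The standardized projection on $u$ is a factor with loading $\sqrt{1+\ell}\,u/\|u\|$ and lag-one autocorrelation $\ell/(2+2\ell)$. The coordinates orthogonal to $u$ are i.i.d. standard normal and independent of this factor. Thus the full model belongs to $\mathcal G$ and has $r_0+1$ factors.

For each $n$, we choose $P_0$ according to which term in the hypothesis is larger. It therefore suffices to treat two cases.

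*Case 1: $\lambda=o(pn^{-1-a/2})$.* Use (2.3) with $N=\tau^{-2/(2+a)}$. Then $n/N\to0$ and $n\tau\to0$, so the TV distance tends to zero by Theorem 1(iii). Since $(N\tau)^2=N^{-a}$ and $1-2/\gamma=1/a$,

$$\sum_{k\ge1}\rho(k)^{1/a}\le1+\frac{24}N\sum_{k\ge2}e^{-k/(aN)}\le1+24a.$$

This gives Assumption 1. The other assumptions follow from Theorem 1(i). Hence $P_0\in\mathcal P_\alpha$, and it has $r_0$ factors.

*Case 2: $\lambda=o(\sqrt{p/n})$.* Use i.i.d. $N(0,I_{p_0})$ vectors. Here $np\tau^2\to0$, and $n\tau\to0$ because $\lambda\ge1$. Condition $g=(g_1,\dots,g_n)'$ on $\|g\|^2\le2n$, which changes $G_\tau$ by $o(1)$. With independent copies $\tilde u$ and $\tilde g$, the second moment of the likelihood ratio is

$$E\exp\{\tau(u'\tilde u)(g'\tilde g)\}=E\{1-\tau^2(g'\tilde g)^2\}^{-p_0/2}\le E\exp\{p\tau^2(g'\tilde g)^2\}$$

for large $n$. Removing the conditioning on $\tilde g$ costs a factor $1+o(1)$. Given $g$, the variable $g'\tilde g$ is then centered normal with variance at most $2\|g\|^2\le4n$. The second moment is thus at most $\{1+o(1)\}(1-8np\tau^2)^{-1/2}\to1$, and the TV distance tends to zero. ∎

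### A.3 Two Lemmas

For uniformity, it suffices to consider an arbitrary sequence of models in the relevant class. Put $\alpha_*=n^{-a}$ when working on $\mathcal P_\alpha$, and $\alpha_*=0$ when working on $\mathcal P_\beta$. Define

$$\nu_*=1+\alpha_*p/\sqrt n,\qquad \eta_*^2=1/\theta+\alpha_*.$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$. Assumption 3 gives $\mu_{d+1}\le C_0$ and $\mathrm{tr}\,\Sigma=O(p)$. Let $V$ contain the $d$ leading eigenvectors, and put $Q=I-VV'$ and $\Lambda=V\mathrm{diag}(\mu_1,\dots,\mu_d)^{1/2}$. Then

$$y_t=\Lambda s_t+e_t,\qquad e_t=Qy_t,\qquad \mathrm{Cov}(s_t)=I_d,\qquad \mathrm{Cov}(e_t)\preceq C_0I.$$

**Lemma 1.** *Let $\hat\Sigma(k)$ be computed on any block, with $0\le k\le k_0$. For nonrandom matrices $A$ and $B$,*

$$E\|A'\{\hat\Sigma(k)-\Sigma(k)\}B\|_F^2\le Cn^{-1}\,\mathrm{tr}(A'\Sigma A)\,\mathrm{tr}(B'\Sigma B).$$

*Proof.* It suffices to treat single columns with $A'\Sigma A=B'\Sigma B=1$. By Assumption 2, $X_t=(A'y_t)(B'y_{t-k})$ is bounded in $L^\gamma$. Davydov's (1968) inequality gives

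$$|\mathrm{Cov}(X_0,X_j)|\le C\alpha(j-k)^{1-2/\gamma}\|X_0\|_{L^\gamma}^2,\qquad j>k.$$

By Assumption 1, the variance of the average is $O(1/m)$. Its bias is at most $k/m$. ∎

Define $\hat\Sigma_s(k)=m^{-1}\sum s_ts_{t-k}'$ and $\hat\Sigma_{se}(k)=m^{-1}\sum s_te_{t-k}'$. Since $\|\mathrm{Cov}(s_t,e_{t-k})\|_F=O(1)$, Lemma 1 gives, on every block,

$$\hat\Sigma_s(k)=\mathrm{Cov}(s_t,s_{t-k})+O_p(n^{-1/2}),\qquad \|\hat\Sigma_{se}(k)\|_F=O_p(\sqrt\theta). \tag{A.2}$$

**Lemma 2.** *Let $A$ and $B$ be positive semidefinite random matrices determined by observations on opposite sides of a gap of length $m$. If $EA\preceq a_0I$ and $\|A\|_F=O_p(a_1)$, then*

$$\mathrm{tr}(AB)=O_p(a_0+\alpha_*a_1)\,\mathrm{tr}B.$$

*Proof.* After dividing $B$ by its trace when this is nonzero, we may assume $\|B\|_F\le\mathrm{tr}B\le1$.

On $\mathcal P_\beta$, the joint law of $(A,B)$ is within $\bar\beta(m)=o(1)$ of the product law. Under the product law, $E\,\mathrm{tr}(AB)\le a_0$, and Markov's inequality applies.

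On $\mathcal P_\alpha$, we use Lemma 2.2 of Dehling and Philipp (1982). It states that bounded random elements $X,Y$ of a separable Hilbert space, whose $\sigma$-fields have strong mixing coefficient $\alpha$, satisfy

$$|E\langle X,Y\rangle-\langle EX,EY\rangle|\le10\,\alpha\,\|X\|_\infty\|Y\|_\infty.$$

Assumption 1 and monotonicity give $\alpha(m)\le(C_0/m)^a$. For a constant $M$, let $\bar A=A\,1\{\|A\|_F\le Ma_1\}$. Then $E\bar A\preceq a_0I$, and so

$$E\,\mathrm{tr}(\bar AB)\le a_0+CMn^{-a}a_1.$$

Apply Markov's inequality and take $M$ large. ∎

We use two consequences. First, take $A=Q\hat\Sigma(0)Q$ on any block. Then $EA\preceq C_0I$, and Lemma 1 gives $\|A\|_F=O_p(\sqrt p+p/\sqrt n)$. Note that $\sqrt p\le\sqrt n+p/\sqrt n$ and $\alpha_*\sqrt n\le1$. For any matrix $H$ determined by earlier blocks alone, or by later blocks alone, it follows that

$$m^{-1}\sum\|H'e_t\|^2=O_p(\nu_*)\|H\|_F^2, \tag{A.3}$$

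where the sum is over the given block.

Second, let $U$ be $U_-$ or $U_+$, and take $A=QUU'Q$. We have $\|Z_j\|\le1$ and $Z_jZ_j'\preceq Y_jY_j'/(m\theta)$. Thus $\|A\|_F\le\sqrt q$ and $EA\preceq(C_0/\theta)I$. For $H$ determined by blocks on one side of those used to compute $U$,

$$\|U'QH\|_F=O_p(\eta_*)\|H\|_F. \tag{A.4}$$

### A.4 Proof of Theorem 3

In both assertions, $\nu_*=\nu$ and $\eta_*=\eta$. Write $T_\pm=T_\pm(\hat\zeta)$ and $\hat B=\hat B(\hat\zeta)$. By construction,

$$T_\pm'\hat\Sigma(0)T_\pm=I,\qquad \|\Gamma_\pm D_\pm^{-1/2}\|^2\le1/\hat\zeta.$$

Since $\eta^2\theta\le2\nu$, condition (2.5) implies $\hat\zeta\ge\omega\eta^2\theta/2$. By (A.2) and (A.4), on the middle block,

$$\|\hat\Sigma_{se}(k)T_\pm\|=O_p(\eta\sqrt\theta)\,\hat\zeta^{-1/2}=O_p(\omega^{-1/2}),\qquad0\le k\le k_0. \tag{A.5}$$

Next,

$$m^{-1}\sum s_ty_t'T_\pm=\hat\Sigma_s(0)\Lambda'T_\pm+\hat\Sigma_{se}(0)T_\pm.$$

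The left side is $O_p(1)$ by the Cauchy–Schwarz inequality. Hence $\|\Lambda'T_\pm\|=O_p(1)$.

The matrix $\hat B$, including the choice of $\hat\zeta$, is determined by blocks $1,\dots,J+1$. Therefore (A.4) gives $\|U_+'Q\hat B\|_F=O_p(\eta)\|\hat B\|_F$. The Cauchy–Schwarz inequality and (A.3) also give $\|U_+'Q\hat B\|_F=O_p(\sqrt\nu)$. Combining the two bounds with (2.5),

$$\|T_+'Q\hat B\|_F=O_p(\omega^{-1/2}). \tag{A.6}$$

Now use the identity

$$\hat\Sigma(k)=Q\hat\Sigma(k)+\Lambda\hat\Sigma_{se}(k)+\Lambda\hat\Sigma_s(k)\Lambda'.$$

By (A.2), (A.5), (A.6) and the bound on $\Lambda'T_\pm$,

$$\hat C=T_+'VV'\,[\Sigma(1)VV'T_-,\dots,\Sigma(k_0)VV'T_-]+O_p(\omega^{-1/2}).$$

The leading term has rank at most $r$ by (2.2). Thus $\sigma_{r+1}(\hat C)=O_p(\omega^{-1/2})=o_p(1/\log n)$. ∎

### A.5 Proof of Theorem 4

By Theorem 3, it remains to rule out undercounting when $r\ge1$. Put $h=\lambda/(\lambda+\theta)$. The next lemma shows that Step 1 preserves the factors.

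**Lemma 3.** *Suppose $h\ge\omega\sqrt{\nu_*/\theta}$. For $U=U_-$ or $U_+$, there is a random $q\times r$ matrix $W$ such that*

$$\|W\|^2=O_p\Big(\frac{\omega}{\lambda h}\Big),\qquad m^{-1}\sum\|W'U'y_t-f_t\|^2=o_p(1),$$

*where the sum is over the middle block.*

*Proof.* We treat $U_-$. The argument for $U_+$ is identical. Statements below hold on events whose probability tends to one.

*(a) A spectral gap.* Put $h_i=\mu_i/(\mu_i+\theta)$ and $\chi=\omega^{1/(d+1)}$. One of the $d+1$ intervals $(h\chi^{-l-1},h\chi^{-l}]$, $0\le l\le d$, contains none of $h_1,\dots,h_d$. Call its right endpoint $h_*$. Then

$$\sqrt{\nu_*/\theta}\le h/\omega\le h_*/\chi\le h/\chi.$$

Split $V=[V_1,V_2]$ according to whether $h_i>h_*$ or $h_i\le h_*/\chi$. Since $\mu_1\ge\lambda/C_0$, the matrix $V_1$ is nonempty for large $n$. By concavity of $\mu\mapsto\mu/(\mu+\theta)$, the eigenvalues belonging to $V_2$ are at most $\lambda/\chi$.

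*(b) The signal in one block.* Drop the block index, and let $S$ be the $d\times m$ matrix with columns $s_t$. For $x\in R^d$,

$$\|Z'Vx\|^2=\sup_{g\in R^m}\big\{2x'V'Yg-\|Yg\|^2-m\theta\|g\|^2\big\}.$$

Restrict the supremum to $g=S'(SS')^{-1}b$ with $b\in R^d$. Then $Yg=\Lambda b+\hat\Sigma_{se}(0)'\hat\Sigma_s(0)^{-1}b$, and the two terms are orthogonal. By (A.2),

$$\|Yg\|^2+m\theta\|g\|^2\le\sum_i(\mu_i+M\theta)b_i^2$$

for some $1\le M=O_p(1)$. Maximizing over $b$ gives $\|Z'Vx\|^2\ge M^{-1}\sum_ih_ix_i^2$.

We also have $\|Z'V_2\|^2\le\min\{1,\mathrm{tr}(V_2'\hat\Sigma(0)V_2)/\theta\}$ and $\min(1,\mu_i/\theta)\le2h_i$. Writing $F_j=Z_j'V_1$, we conclude that

$$\|(F_j'F_j)^{-1}\|=O_p(1/h_*),\qquad\|Z_j'V_2\|^2=O_p(h_*/\chi). \tag{A.7}$$

*(c) The iteration.* Write $C_j=F_{j+1}F_j'+N_j$, where $N_j=Z_{j+1}'(V_2V_2'+Q)Z_j$. If $H$ is determined by blocks $1,\dots,j$, then (A.3) gives

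$$\|Z_{j+1}'QZ_jH\|_F^2\le\frac{\|Y_{j+1}'QZ_jH\|_F^2}{m\theta}=O_p(\nu_*/\theta)\|H\|_F^2.$$

Together with (A.7), this yields

$$\|N_jH\|_F=O_p(h_*/\chi)\|H\|_F. \tag{A.8}$$

Let $\mathcal S_1=\mathcal M(F_1)$ and $\mathcal S_{j+1}=C_j\mathcal S_j$. We claim that $\mathcal S_j$ has the same dimension as $\mathcal M(F_j)$, and that their largest principal angle is $o_p(1)$.

Suppose the claim holds for $j$. Uniformly over unit vectors $g\in\mathcal S_j$, (A.7) gives $\|F_{j+1}F_j'g\|\ge h_*/O_p(1)$. Applying (A.8) to an orthonormal basis of $\mathcal S_j$ gives $\|N_jg\|=O_p(h_*/\chi)$. Since $F_{j+1}F_j'g\in\mathcal M(F_{j+1})$ and $\chi\to\infty$, the claim holds for $j+1$. The same estimates show that

$$\|\Phi g\|\ge h_*^{J-1}\|g\|/O_p(1)\qquad\text{uniformly over }g\in\mathcal S_1. \tag{A.9}$$

By telescoping, $\Phi-N_{J-1}\cdots N_1$ has rank at most $(J-1)d\le q$. Apply (A.8) repeatedly, starting from $H=I_m$. Since $\chi^{J-1}\ge n$,

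$$\|(I-RR')\Phi\|=\sigma_{q+1}(\Phi)\le\|N_{J-1}\cdots N_1\|_F=O_p\{\sqrt m\,(h_*/\chi)^{J-1}\}=o_p(h_*^{J-1}).$$

Comparing this with (A.9), all unit vectors of $\mathcal S_J$ lie within $o_p(1)$ of $\mathcal M(R)$. By the claim, so do those of $\mathcal M(F_J)$. With $\bar F=F_J(F_J'F_J)^{-1/2}$, we therefore have $\bar F'RR'\bar F=I+o_p(1)$.

*(d) Recovering the factors.* Put $\tilde L=(I-A_{21}A_{21}')L_1$ and $B_0=\tilde L(\tilde L'\tilde L)^{-1}$. Then $B_0'L_1=I_r$, $B_0'A_{21}=0$ and $\|B_0\|^2\le C_0/\lambda$. Hence $E\|B_0'y_t-f_t\|^2=O(1/\lambda)$. Define

$$W=R'\bar F(\bar F'RR'\bar F)^{-1}(F_J'F_J)^{-1/2}V_1'B_0.$$

Then $V_1'UW=F_J'RW=V_1'B_0$. By (A.7), $\|W\|^2=O_p\{1/(\lambda h_*)\}$, which gives the first assertion because $h_*\ge h/\omega$. Furthermore,

$$W'U'y_t-B_0'y_t=W'U'V_2V_2'y_t+W'U'e_t-B_0'(V_2V_2'+Q)y_t.$$

We bound the mean square of each term over the middle block.

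- By (a) and (A.7), the first is $O_p\{(\lambda h_*)^{-1}(h_*/\chi)(\lambda/\chi)\}=O_p(\chi^{-2})$.
- By (A.3) and $\lambda h\ge h^2\theta$, the second is $O_p\{\nu_*\omega/(\lambda h)\}=O_p(1/\omega)$.
- The third has expectation $O(1/\chi+1/\lambda)$.

All three tend to zero. ∎

We return to Theorem 4. Let $\Delta_n$ equal $n^{-a}$, $n^{1/2-a}$ and $0$ in cases (i), (ii) and (iii), respectively, and put $\kappa^2=1/\theta+\Delta_n$. In each case,

$$\nu_*\le\kappa^2\theta,\qquad \Delta_n\le\omega^{-4},\qquad \lambda\ge\omega^4\big(1+\sqrt{p/n}+\sqrt{\Delta_n}\,p/n\big).$$

Since $\theta=p/n+\omega^4$, we get $\kappa\le2\omega^{-2}$ and $\kappa\theta\le\sqrt\theta+\sqrt{\Delta_n}\,\theta\le2\omega^{-2}\lambda$. Thus

$$\kappa/h=\kappa+\kappa\theta/\lambda\le4\omega^{-2}, \tag{A.10}$$

and Lemma 3 applies for large $n$.

We next show that

$$\hat\zeta=O_p\{\omega\kappa^2(\lambda+\theta)\}. \tag{A.11}$$

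In cases (ii) and (iii), this follows from $\hat\zeta\le2\omega\nu\le2\omega\kappa^2\theta$.

In case (i), we have $\eta=\kappa$. At a cost of $\bar\beta(m)=o(1)$ in probability, we may treat $U_-$ as independent of the middle block. Choose a basis $U_0$ of $\mathcal M(U_-)$ with $U_0'\Sigma U_0=I$. Lemma 1, applied conditionally on $U_0$, and (2.2) give

$$U_0'\hat\Sigma(0)U_0=I+o_p(1),\qquad\|\hat\Sigma(k)U_0\|_F=O_p(\sqrt\lambda+\sqrt{p/n}),\quad1\le k\le k_0.$$

Every $T_-(\zeta)$ has the form $U_0H_\zeta$ with $H_\zeta'U_0'\hat\Sigma(0)U_0H_\zeta=I$, so $\sup_\zeta\|H_\zeta\|=O_p(1)$. Hence $\sup_\zeta\|\hat B(\zeta)\|_F^2=O_p(\lambda+\theta)$, and (A.11) follows from (2.5).

Let $W_\pm$ be given by Lemma 3. Since $\lambda h=h^2(\lambda+\theta)$, (A.10) and (A.11) yield

$$\hat\zeta\,\|W_\pm\|_F^2=O_p(\omega^2\kappa^2/h^2)=o_p(1).$$

This quantity bounds the mean square of the part of $W_\pm'U_\pm'y_t$ discarded in Step 2. With $G_\pm=D_\pm^{1/2}\Gamma_\pm'W_\pm$, we therefore have

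$$m^{-1}\sum\|G_\pm'T_\pm'y_t-f_t\|^2=o_p(1).$$

The factors are linear functions of $y_t$, so their sample autocovariances are consistent by Lemma 1. It follows that $G_\pm'G_\pm=I_r+o_p(1)$ and

$$G_+'\hat C\,\mathrm{diag}(G_-,\dots,G_-)=[\Sigma_f(1),\dots,\Sigma_f(k_0)]+o_p(1).$$

Assumption 4 now gives $\sigma_r(\hat C)\ge C_0^{-1/2}-o_p(1)$. Hence $P(\hat r\ge r)\to1$. ∎
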